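# Two-Sample IV with Few Clusters: A Sharp Overidentification Test and Valid Two-Step Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient two-step estimator and the Hansen $J$-test for two-sample IV have been justified by assuming that both robust variance matrices are estimated consistently. This fails when either sample has few clusters. We allow the variance estimators to remain random in the limit, with arbitrary and unrelated population variance matrices in the two samples. The limit of the $J$-statistic then depends on nuisance parameters, but we show that it is always stochastically bounded by a known distribution. With $k$ instruments and $G_1$ and $G_2$ balanced clusters, the bound is Hotelling's $T^2$ with dimension $k-1$ and $\min(G_1,G_2)-1$ degrees of freedom, and it cannot be improved. We also give valid critical values for the two-step Wald test, which are within $O(\min(G_1,G_2)^{-2})$ of the smallest possible, and sharp ones for the Anderson–Rubin test. The results follow from an extension of Hsu's Behrens–Fisher bound to every dimension and to covariance matrices that need not be proportional.

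## 1 Introduction

Two-sample instrumental variables methods combine a reduced form estimated in one data set with a first stage estimated in another; see Klevmarken (1982), Angrist and Krueger (1992) and Inoue and Solon (2010). Kasenally, Guan and Windmeijer (2026), henceforth KGW, construct an efficient two-step estimator from the summary statistics of the two regressions. Their main result is that this estimator is asymptotically normal and that the associated $J$-statistic has a $\chi^2_{k-1}$ limit.

That result requires consistent variance estimators. Their application, like many others, clusters by state, so the variance matrices are estimated from few independent units. In the one-sample case this problem is handled by keeping the number of clusters, or the amount of smoothing, fixed in the limit. The test statistics then have pivotal limits; see Bester, Conley and Hansen (2011), Sun and Kim (2012), Sun (2014) and Hwang (2021).

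With two samples the limits are not pivotal. The inverse weight matrix converges to a sum of two Wishart matrices with different unknown scale matrices, which is the multivariate Behrens–Fisher problem. We show in Section 3 that the $J$-statistic nevertheless has an explicit least favourable distribution, and we obtain valid Wald inference for the two-step estimator. The theorem of KGW is the special case in which both variance estimators are consistent. Our conditions also cover unequal cluster sizes, HAC estimators and several endogenous variables. Only summary statistics and cluster sizes are needed. Section 4 gives some numerical results and Section 5 considers weak instruments.

The closest earlier work is on bounds for the Behrens–Fisher statistic. Hsu (1938) and Mickey and Brown (1966) treat the scalar case. Eaton and Olshen (1972) use concavity and majorization to obtain multivariate bounds, by an argument that works in dimension at most two. Qiu and Zhang (preprint) reach every dimension when the two covariance matrices are proportional. In two-sample IV, proportionality is the case in which the two-step weighting gains nothing over weighting by the inverse reduced-form variance. We know of no earlier proof of the bound for general covariance matrices in dimension three or more, where the usual procedures rely on approximate degrees of freedom (Yao, 1965; Krishnamoorthy and Yu, 2004).

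Our proof combines the majorization approach of Eaton and Olshen with the pairing of observations due to Scheffé (1943) and Bennett (1951). The main step is to show that the Gaussian measure of an ellipsoid is concave in its shape matrix along every direction of rank two.

Ibragimov and Müller (2016) allow clusters to be heterogeneous within each sample, which we do not, but their results concern scalar hypotheses. Choi, Gu and Shen (2018) develop weak-instrument robust two-sample tests with consistent variance estimators.

## 2 Model

We begin with one endogenous variable and $k\ge2$ instruments. The reduced form and the first stage are

$$
y_{1i}=z_{1i}'\pi_y+v_{y,i},\quad i\le n_1,\qquad x_{2j}=z_{2j}'\pi_x+v_{x,j},\quad j\le n_2 .
$$

We observe the OLS estimators $\hat\pi_y,\hat\pi_x$ and robust estimators $\hat V_y,\hat V_x$ of their variances.

**Assumption 1.** The samples are independent, $n_1/n_2\to\rho\in(0,\infty)$, and $\pi_y=\pi_x\beta$.

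A *weight sequence* is a sequence $\omega_1\ge\omega_2\ge\dots\ge0$ with $\sum_j\omega_j\le1$. For positive semidefinite $\Gamma$, let $\mathcal W(\Gamma,\omega)$ be the distribution of

$$
\Big(1-\sum_j\omega_j\Big)\Gamma+\sum_j\omega_j\,\xi_j\xi_j',\qquad \xi_j\ \text{i.i.d. }\mathcal N(0,\Gamma).
$$

Its mean is $\Gamma$. Write $\omega^{[\nu]}$ for the sequence with $\nu$ terms equal to $1/\nu$ and all others zero. It gives a Wishart matrix divided by its degrees of freedom.

We say that $\omega$ *dominates* $\tilde\omega$ if $\sum_{j\le l}\omega_j\ge\sum_{j\le l}\tilde\omega_j$ for every $l$. In particular, $\omega^{[\nu]}$ dominates $\tilde\omega$ whenever $\tilde\omega_1\le1/\nu$.

We call $\omega$ *$d$-regular* if $\sum_j\omega_j<1$ or $\omega_d>0$. A matrix $W\sim\mathcal W(I_d,\omega)$ is then nonsingular almost surely. We write $T_d^2(\omega)$ for the distribution of $\zeta'W^{-1}\zeta$, where $\zeta\sim\mathcal N(0,I_d)$ is independent of $W$. Two special cases are

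$$
T_d^2(0)=\chi_d^2,\qquad T_d^2(\omega^{[\nu]})=\frac{\nu d}{\nu-d+1}F_{d,\nu-d+1},
$$

the second being Hotelling's distribution.

**Assumption 2.** Jointly,

$$
\big(\sqrt{n_1}(\hat\pi_y-\pi_y),\ n_1\hat V_y,\ \sqrt{n_2}(\hat\pi_x-\pi_x),\ n_2\hat V_x\big)\xrightarrow{d}(\zeta_y,S_y,\zeta_x,S_x).
$$

The four limits are independent, with

$$
\zeta_y\sim\mathcal N(0,\Sigma_y),\quad S_y\sim\mathcal W(\Sigma_y,\omega^y),\quad \zeta_x\sim\mathcal N(0,\Sigma_x),\quad S_x\sim\mathcal W(\Sigma_x,\omega^x),
$$

for unknown positive definite $\Sigma_y$ and $\Sigma_x$. A known $k$-regular sequence $\omega$ dominates both $\omega^y$ and $\omega^x$.

No relation between $\Sigma_y$ and $\Sigma_x$ is imposed. The assumption covers the following cases, which may differ between the samples.

- A consistent variance estimator has weight sequence $0$. KGW assume this for both samples.
- The cluster-robust estimator with $G$ large clusters of equal size has weight sequence $\omega^{[G-1]}$, if the clusters are homogeneous within the sample. With unequal sizes, the weights are known functions of the sizes. See Appendix A.4.
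- A series HAC estimator with $\nu$ terms has weight sequence $\omega^{[\nu]}$. A positive semidefinite kernel estimator with bandwidth proportional to the sample size has, after rescaling, a known infinite sequence. See Kiefer and Vogelsang (2005) and Sun (2014).

**Assumption 3.** The vector $\pi_x\ne0$ is fixed, and $\tilde\beta$ is a consistent one-step estimator, such as two-sample 2SLS.

## 3 Two-step Estimation and Overidentification Test

Let $\hat\Omega(b)=\hat V_y+b^2\hat V_x$ and $\hat\Omega=\hat\Omega(\tilde\beta)$. The estimator and test statistic of KGW are

$$
\hat\beta_{2s}=\frac{\hat\pi_x'\hat\Omega^{-1}\hat\pi_y}{\hat\pi_x'\hat\Omega^{-1}\hat\pi_x},\qquad
J=(\hat\pi_y-\hat\pi_x\hat\beta_{2s})'\hat\Omega^{-1}(\hat\pi_y-\hat\pi_x\hat\beta_{2s}).
$$

Define

$$
\zeta=\zeta_y-\beta\sqrt\rho\,\zeta_x,\qquad S=S_y+\rho\beta^2S_x,\qquad \Gamma=\Sigma_y+\rho\beta^2\Sigma_x .
$$

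We write $\le_{st}$ for the usual stochastic order.

**Theorem 1.** *Under Assumptions 1–3,*

$$
\sqrt{n_1}(\hat\beta_{2s}-\beta)\xrightarrow{d}\frac{\pi_x'S^{-1}\zeta}{\pi_x'S^{-1}\pi_x},\qquad J\xrightarrow{d}J_\infty,
$$

*where, for all values of $\beta,\pi_x,\Sigma_y,\Sigma_x$,*

$$
\chi^2_{k-1}\ \le_{st}\ J_\infty\ \le_{st}\ T^2_{k-1}(\omega).\tag{1}
$$

*If $\omega=\omega^y$, the upper bound is attained at $\beta=0$. If $\omega=\omega^x$, it is approached as $|\beta|\to\infty$.*

For $\omega=0$ we have $S=\Gamma$, the two bounds coincide, and we recover the normal and $\chi^2$ limits of KGW.

For balanced clusters, take $\nu=\min(G_1,G_2)-1\ge k$. The test that rejects when

$$
\frac{\nu-k+2}{\nu(k-1)}\,J\ >\ F_{k-1,\,\nu-k+2;\,1-\alpha}\tag{2}
$$

has limiting rejection probability at most $\alpha$. This holds at every level $\alpha$, and fails for any smaller constant critical value. The lower bound in (1) shows that the $\chi^2$ test is never conservative.

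Theorem 1 rests on the following inequality, which is proved in Appendices A.1 and A.2.

**Theorem 2.** *Let $\Gamma_1,\dots,\Gamma_m$ be positive semidefinite $d\times d$ matrices with a nonsingular sum. Let $S_i\sim\mathcal W(\Gamma_i,\omega^{(i)})$ and $\zeta\sim\mathcal N(0,\sum_i\Gamma_i)$ be mutually independent. If $\omega$ is $d$-regular and dominates every $\omega^{(i)}$, then $\sum_iS_i$ is almost surely nonsingular and*

$$
\chi_d^2\ \le_{st}\ \zeta'\Big(\sum_iS_i\Big)^{-1}\zeta\ \le_{st}\ T_d^2(\omega).
$$

For example, take two $d$-variate normal samples with equal means, arbitrary nonsingular covariance matrices and sizes $N_1,N_2>d$. Theorem 2 bounds their Behrens–Fisher statistic by Hotelling's distribution with $\min(N_1,N_2)-1$ degrees of freedom.

*Proof of Theorem 1.* As $\pi_y=\pi_x\beta$,

$$
e_n:=\sqrt{n_1}(\hat\pi_y-\hat\pi_x\beta)=\sqrt{n_1}(\hat\pi_y-\pi_y)-\beta\sqrt{n_1}(\hat\pi_x-\pi_x).\tag{3}
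$$

Hence $(e_n,n_1\hat\Omega,\hat\pi_x)\xrightarrow{d}(\zeta,S,\pi_x)$. Here $\zeta\sim\mathcal N(0,\Gamma)$ is independent of $S$, and $S$ is nonsingular by Theorem 2. The continuous mapping theorem gives the limit of the estimator, and

$$
J_\infty=\min_b\,(\zeta-\pi_xb)'S^{-1}(\zeta-\pi_xb)=\zeta'N(N'SN)^{-1}N'\zeta ,
$$

where the $k-1$ columns of $N$ span the orthogonal complement of $\pi_x$.

The matrix $N'SN$ is the sum of independent $\mathcal W(N'\Sigma_yN,\omega^y)$ and $\mathcal W(\rho\beta^2N'\Sigma_xN,\omega^x)$ matrices, whose means add up to the variance of $N'\zeta$. Theorem 2 with $d=k-1$ gives (1).

At $\beta=0$ we have $(\zeta,S)=(\zeta_y,S_y)$, so $J_\infty\sim T^2_{k-1}(\omega^y)$. As $|\beta|\to\infty$,

$$
\big(-\zeta/(\beta\sqrt\rho),\ S/(\rho\beta^2)\big)\to(\zeta_x,S_x).
$$

This rescaling leaves $J_\infty$ unchanged, which proves the last claim. ∎

### 3.1 The Wald test

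Consider $t^2=(\hat\beta_{2s}-\beta)^2\,\hat\pi_x'\hat\Omega^{-1}\hat\pi_x$. Its critical value must allow for noise in both the standard error and the weights of the estimator.

Partition a $k\times k$ matrix $A$ after its first row and column, and let $e_1$ be the first unit vector. For $a\ge1$, define

$$
g(A)=\frac{e_1'A^{-1}e_1}{e_1'A^{-2}e_1},\qquad
A^{[a]}=\begin{pmatrix}A_{11}&aA_{12}\\ aA_{21}&(2a-1)A_{22}\end{pmatrix},\qquad
\ell_a(A)=\lambda_{\min}(A^{[a]}).
$$

Let $F_1$ be the $\chi_1^2$ distribution function, equal to zero on the negative half-line, and let $W\sim\mathcal W(I_k,\omega)$. Put

$$
H(c)=\mathbb E\,F_1\big(c\,g(W)\big),\qquad
L(c)=\sup_{a\ge1,\,K>0}\mathbb E\min\big\{F_1\big(c\,\ell_a(W)\big),\ K\ell_a(W)\big\}.
$$

Let $c_0$ solve $H(c_0)=1-\alpha$, and let $c^*=\inf\{c>0:L(c)\ge1-\alpha\}$. Both depend only on $(k,\omega,\alpha)$ and can be simulated. Restricting the supremum to a grid of $(a,K)$ can only increase $c^*$, so it preserves validity.

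**Theorem 3.** *Under Assumptions 1–3, $c^*$ is finite and the following hold.*

1. *For all parameter values, $\lim P(t^2>c^*)\le\alpha$.*
2. *If $\omega$ equals $\omega^y$ or $\omega^x$, no constant below $c_0$ has this property.*
3. *There is a constant $C=C(k,\alpha)$ such that $c_0\le c^*\le c_0+C\big(\sum_j\omega_j^2\big)^2$ whenever $\sum_j\omega_j^2\le1/C$.*

The proof is in Appendix A.3. With balanced clusters, $c^*$ therefore exceeds the smallest valid critical value by $O(\nu^{-2})$. In contrast, $g(W)\le W_{11}$ implies $c_0\ge F_{1,\nu;1-\alpha}$, so the $\chi_1^2$ critical value is too small by an amount of order at least $\nu^{-1}$. We have not determined whether $c_0$ itself is always valid.

### 3.2 Several endogenous variables

Let $\pi_y=\Pi_x\beta$, where $\Pi_x$ is $k\times p$ of rank $p<k$. Impose Assumption 2 on $\operatorname{vec}\hat\Pi_x$, and set

$$
\hat\Omega(b)=\hat V_y+(b'\otimes I_k)\hat V_x(b\otimes I_k).
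$$

The limit of $n_1\hat\Omega$ is again a sum of independent matrices with weight sequences $\omega^y$ and $\omega^x$. The proof of Theorem 1 applies with $N$ spanning the orthogonal complement of $\Pi_x$. Thus (1) holds with $k-p$ in place of $k-1$.

The Wald statistic for a linear combination $r'\beta$ converges to $(u'\zeta)^2/u'Su$, where $u$ minimizes $u'Su$ subject to $\Pi_x'u=r$. Restricting attention to the subspace $\{u:\Pi_x'u\in\operatorname{span}(r)\}$ gives the one-variable problem in dimension $k-p+1$. Theorem 3 therefore applies with that dimension.

Since Theorem 2 allows any $m$, the endogenous variables may also come from several independent samples.

## 4 Some Numerical Results

By Theorem 1, the worst-case limiting rejection probability of the $\chi^2$ test with balanced clusters is

$$
P\big(T^2_{k-1}(\omega^{[\nu]})>\chi^2_{k-1;1-\alpha}\big).
$$

Table 1 evaluates this expression and the valid critical value for $J$ implied by (2). No simulation is involved.

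**Table 1.** Nominal 5% $J$-test, with $G=\min(G_1,G_2)$.

| $k$ | $\chi^2$ critical value | Size, $G=10$ | Size, $G=20$ | Size, $G=50$ | Valid value, $G=10$ | Valid value, $G=20$ | Valid value, $G=50$ |
|---|---|---|---|---|---|---|---|
| 3 | 5.99 | 0.130 | 0.085 | 0.063 | 10.03 | 7.50 | 6.51 |
| 5 | 9.49 | 0.293 | 0.143 | 0.081 | 27.20 | 14.28 | 10.97 |
| 7 | 12.59 | 0.554 | 0.234 | 0.105 | 83.20 | 23.19 | 15.46 |

The distortion grows quickly with the number of instruments. With seven instruments, the size of the $\chi^2$ test is twice its nominal level even with 50 clusters in each sample.

## 5 Weak Instruments

The two-sample Anderson–Rubin statistic, as in Choi, Gu and Shen (2018), is

$$
AR(b)=(\hat\pi_y-\hat\pi_xb)'\hat\Omega(b)^{-1}(\hat\pi_y-\hat\pi_xb).
$$

**Corollary.** *Let Assumptions 1 and 2 hold, where $\pi_x$ may be zero or vary with the sample sizes. Then $AR(\beta)\xrightarrow{d}\zeta'S^{-1}\zeta$, and*

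$$
\chi_k^2\le_{st}\zeta'S^{-1}\zeta\le_{st}T_k^2(\omega).
$$

*The upper bound is sharp in the sense of Theorem 1. If the distributions in Assumption 2 are exact, the bounds hold for $AR(\beta)$ in finite samples.*

*Proof.* Identity (3) does not require relevant instruments, and $n_1\hat\Omega(\beta)\xrightarrow{d}S$. Apply Theorem 2 with $d=k$. Sharpness follows as in Theorem 1. ∎

Inverting this test gives a confidence set that is robust to both weak instruments and few clusters. Because $\inf_bAR(b)\le AR(\beta)$, comparing $\inf_bAR(b)$ with the same critical value gives a valid overidentification test at any instrument strength. The reduction from $k$ to $k-1$ dimensions in Theorem 1 is proved here only under Assumption 3.

## Appendix

### A.1 Concavity along directions of rank two

Call a function $f$ on the positive semidefinite $d\times d$ matrices *2-concave* if it is continuous, satisfies $|f(A)|\le C(1+\|A\|)$ for some $C$, and is concave on every segment whose endpoints differ by a matrix of rank at most two.

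For $c>0$ and $\zeta\sim\mathcal N(0,I_d)$, let

$$
f_c(A)=P(\zeta'A^{-1}\zeta\le c),
$$

with $f_c(A)=0$ for singular $A$. This function is not concave when $d\ge3$, since $f_c(tI_d)$ behaves like $t^{d/2}$ near zero.

**Lemma 1.** *The function $f_c$ is 2-concave.*

We use three standard facts (Feller, 1971, Section XIII.4). A function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a nonnegative measure. Products of completely monotone functions are completely monotone. If $\varphi>0$ and $\varphi'$ is completely monotone, then $1/\varphi$ is completely monotone.

*Proof.* Continuity is clear at nonsingular matrices. At singular matrices it follows from $f_c(A)\le F_1(c\lambda_{\min}(A))$. For $d=1$, the function $f_c(A)=F_1(cA)$ is concave on $[0,\infty)$. Let $d\ge2$. By continuity, it suffices to consider segments of positive definite matrices.

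*Step 1: reduction to a scalar parameter.* The function $f_c$ is invariant under rotations. We may therefore write the segment as

$$
A_t=\begin{pmatrix}E_t&B\\B'&D\end{pmatrix},
$$

where $E_t$ is $2\times2$ and affine in $t$, and $B,D$ are fixed. Partition $\zeta$ conformably and put

$$
u=\zeta_1-BD^{-1}\zeta_2,\qquad v=D^{-1/2}\zeta_2,\qquad R_t=E_t-BD^{-1}B' .
$$

Then $\zeta'A_t^{-1}\zeta=u'R_t^{-1}u+v'v$. The pair $(u,v)$ has a nondegenerate centred normal density $\phi$ that does not depend on $t$. When $d=2$, the variable $v$ and all terms involving it are absent.

Write $u=re$, with $r\in\mathbb R$ and $e$ on a unit half circle. Then

$$
f_c(A_t)=\int\Psi_e\big(\sigma_t(e),c\big)\,de,
$$

where

$$
\Psi_e(\sigma,c)=\iint|r|\,\phi(re,v)\,1\{r^2/\sigma+v'v\le c\}\,dr\,dv
$$

and

$$
\sigma_t(e)=(e'R_t^{-1}e)^{-1}=\min_{h:\,h'e=1}h'R_th .
$$

As a minimum of affine functions, $\sigma_t(e)$ is concave in $t$. The function $\Psi_e$ is bounded, continuous, and nondecreasing in $\sigma$. It remains to prove that it is concave in $\sigma$.

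*Step 2: the Laplace transform in $c$.* Fix $e$ and write

$$
\phi(re,v)=\kappa\exp\{-\tfrac12(\mu r^2+2r\,b'v+v'Mv)\},\qquad
\begin{pmatrix}\mu&b'\\b&M\end{pmatrix}\ \text{positive definite}.
$$

For $s\ge0$, define the positive function

$$
m(s)=\mu-b'(M+sI)^{-1}b .
$$

Integrate first over $c$, then over $v$, and then over $r$, using $\int|r|e^{-ar^2/2}dr=2/a$. For $s>0$ this gives

$$
\int_0^\infty e^{-sc/2}\,\Psi_e(\sigma,c)\,dc
=\kappa_1\det(M+sI)^{-1/2}\,\frac{\sigma}{s\{\sigma m(s)+s\}},
$$

where $\kappa_1>0$ depends on neither $s$ nor $\sigma$.

For $0<\eta<\sigma$, let

$$
\Delta(c)=2\Psi_e(\sigma,c)-\Psi_e(\sigma-\eta,c)-\Psi_e(\sigma+\eta,c).
$$

The identity

$$
\frac{\sigma}{s(\sigma m+s)}=\frac1{sm}-\frac1{m(\sigma m+s)}
$$

yields

$$
\int_0^\infty e^{-sc/2}\Delta(c)\,dc
=\frac{2\kappa_1\eta^2}{\det(M+sI)^{1/2}}\cdot
\frac1{(\sigma-\eta)m(s)+s}\cdot
\frac1{(\sigma+\eta)m(s)+s}\cdot
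\frac1{\sigma+s/m(s)} .\tag{A.1}
$$

*Step 3: each factor in (A.1) is completely monotone.* The first is a positive multiple of a product of terms $(\lambda+s)^{-1/2}$ with $\lambda>0$.

The second and third are reciprocals of positive functions with completely monotone derivatives, because $m'(s)=b'(M+sI)^{-2}b$ is completely monotone.

For the fourth, block inversion gives

$$
\frac1{m(s)}=\frac1\mu+\frac1{\mu^2}\,b'\Big(M-\frac{bb'}\mu+sI\Big)^{-1}b
=\frac1\mu+\sum_j\frac{a_j}{\lambda_j+s},
$$

with $a_j\ge0$ and $\lambda_j>0$. Hence the derivative of $s/m(s)$ is $1/\mu+\sum_ja_j\lambda_j(\lambda_j+s)^{-2}$, which is completely monotone. So the fourth factor is completely monotone as well.

It follows that (A.1) is the Laplace transform of a nonnegative measure. By uniqueness of Laplace transforms and continuity of $\Delta$, we have $\Delta(c)\ge0$ for all $c>0$. Thus $\Psi_e$ is midpoint concave in $\sigma$, and by continuity it is concave. ∎

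### A.2 Proof of Theorem 2

**Lemma 2.** *Let $S_i\sim\mathcal W(\Gamma_i,\omega^{(i)})$, $i\le m$, be independent, and let $\omega$ dominate every $\omega^{(i)}$. Put $\Gamma=\sum_i\Gamma_i$ and let $W\sim\mathcal W(\Gamma,\omega)$. For every 2-concave $f$,*

$$
\mathbb Ef(W)\le\mathbb Ef\Big(\sum_iS_i\Big)\le f(\Gamma).
$$

*Proof.* We use two operations. In each, $\xi$ and $\tilde\xi$ are independent centred normal vectors, and $A$ is an integrable positive semidefinite random matrix independent of both.

*(a) Merging.* The matrix $A+\xi\xi'+\tilde\xi\tilde\xi'$ is the midpoint of the two matrices $A+(\xi\pm\tilde\xi)(\xi\pm\tilde\xi)'$. These differ by a matrix of rank at most two and have the same distribution. Hence

$$
\mathbb Ef(A+\xi\xi'+\tilde\xi\tilde\xi')\ge\mathbb Ef\big(A+(\xi+\tilde\xi)(\xi+\tilde\xi)'\big).
$$

The covariance matrices of $\xi$ and $\tilde\xi$ may be unrelated.

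*(b) Equalizing.* If $\xi$ and $\tilde\xi$ have the same distribution, the function

$$
t\mapsto\mathbb Ef\big(A+(w+t)\xi\xi'+(w-t)\tilde\xi\tilde\xi'\big),\qquad |t|\le w,
$$

is concave and even. Moving two weights towards each other, with their sum fixed, therefore cannot decrease the expectation.

Suppose first that all the sequences have finitely many positive terms and sum to one. Domination is then majorization. A majorized vector can be reached from the majorizing one, up to order, by finitely many moves of type (b); see Marshall, Olkin and Arnold (2011, Lemma 2.B.1). Applying this to each $i$ in turn gives

$$
\mathbb Ef\Big(\sum_iS_i\Big)\ge\mathbb Ef\Big(\sum_j\omega_j\sum_i\xi_{ij}\xi_{ij}'\Big),
$$

where the $\xi_{ij}\sim\mathcal N(0,\Gamma_i)$ are independent. For each $j$, use (a) to merge the vectors $\sqrt{\omega_j}\,\xi_{ij}$ over $i$. Since $\sum_i\xi_{ij}\sim\mathcal N(0,\Gamma)$, the resulting matrix has the distribution of $W$. This proves the first inequality.

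Each $\omega^{(i)}$ also majorizes $\omega^{[n]}$ for all large $n$. Replacing every $\omega^{(i)}$ by $\omega^{[n]}$ cannot decrease the expectation. As $n\to\infty$, the sum of the matrices converges to $\Gamma$ in $L^1$. Since $f$ is continuous with at most linear growth, $L^1$ convergence implies convergence of $\mathbb Ef$. This proves the second inequality.

Next, suppose the sequences are finite but may sum to less than one. Complete $\omega$ to sum one by adding $n$ equal terms, and reorder. Complete each $\omega^{(i)}$ by adding at least $n$ equal terms, chosen smaller than every positive term of $\omega^{(i)}$ and of the completed $\omega$.

Domination is preserved. The partial sums of $\omega^{(i)}$ are unchanged up to its last original positive term, while those of $\omega$ have not decreased. After that point, the partial sums of $\omega$ grow faster until they reach one. By the law of large numbers, the completed matrices converge in $L^1$ to the original ones as $n\to\infty$, so both inequalities carry over.

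Finally, truncating infinite sequences after $n$ terms preserves domination, and the corresponding matrices again converge in $L^1$. ∎

To prove Theorem 2, apply a linear transformation that makes $\sum_i\Gamma_i=I_d$. Lemmas 1 and 2 give, for every $c>0$,

$$
P\big(T_d^2(\omega)\le c\big)\le\mathbb Ef_c\Big(\sum_iS_i\Big)\le P(\chi_d^2\le c).
$$

The left side tends to one as $c\to\infty$, and $f_c$ vanishes at singular matrices. Hence $\sum_iS_i$ is nonsingular almost surely. By independence, the middle term equals $P(\zeta'(\sum_iS_i)^{-1}\zeta\le c)$. ∎

### A.3 Proof of Theorem 3

As in the proof of Theorem 1,

$$
t^2\xrightarrow{d}\frac{(\pi_x'S^{-1}\zeta)^2}{\pi_x'S^{-1}\pi_x}.
$$

This limit is invariant under nonsingular linear transformations of the instruments and under rescaling of $\pi_x$. We may therefore take $\Gamma=I_k$ and $\pi_x=e_1$. Given $S$, the limit is then distributed as $\chi_1^2/g(S)$, so

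$$
\lim P(t^2\le c)=\mathbb EF_1\big(c\,g(S)\big).
$$

*Part 1.* For positive definite $A$, put $b=A_{22}^{-1}A_{21}$ and $u=(1,-b')'$. Then $A^{-1}e_1=u/(A_{11}-b'A_{22}b)$. Also $u'A^{[a]}u=A_{11}-b'A_{22}b$ for every $a$. Consequently

$$
g(A)=\frac{A_{11}-b'A_{22}b}{u'u}=\frac{u'A^{[a]}u}{u'u}\ge\ell_a(A).\tag{A.2}
$$

The function $\ell_a$ is concave, as the smallest eigenvalue of a linear function of $A$.

Let $\psi(\ell)=\min\{F_1(c\ell),K\ell\}$, which is nondecreasing. On $[0,\infty)$ it is a minimum of concave functions. It also equals $K\ell$ on $(-\infty,\ell_0]$ for some $\ell_0>0$, because $F_1(c\ell)/\ell\to\infty$ as $\ell\downarrow0$. Thus $\psi$ is concave on $\mathbb R$, and $\psi\circ\ell_a$ is 2-concave.

By (A.2) and Lemma 2,

$$
\mathbb EF_1\big(c\,g(S)\big)\ge\mathbb E\psi\big(\ell_a(S)\big)\ge\mathbb E\psi\big(\ell_a(W)\big).
$$

Taking the supremum over $(a,K)$ gives $\mathbb EF_1(c\,g(S))\ge L(c)$. The choice $a=1$, $K=c$ shows that $L(c)\to1$ as $c\to\infty$, so $c^*$ is finite. Since $L$ is nondecreasing, letting $c\downarrow c^*$ proves part 1.

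*Part 2.* If $\omega=\omega^y$, the limiting acceptance probability at $\beta=0$ is $H(c)$. If $\omega=\omega^x$, it tends to $H(c)$ as $|\beta|\to\infty$. The function $H$ is strictly increasing, which gives the claim.

*Part 3.* Inequality (A.2) implies $L\le H$, and hence $c^*\ge c_0$.

For the upper bound take $a=K=2$. Write $T=A^{[2]}$, $g=g(A)$ and $\delta=\|A-I_k\|$. Direct calculation gives

$$
(T-gI)u=-\begin{pmatrix}b'(A_{22}-gI)b\\ (A_{22}-gI)b\end{pmatrix}=O(\delta^2)\qquad\text{as }\delta\to0 .
$$

Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $T$. They tend to $1$ and $3$ as $\delta\to0$, while $g\to1$. Expanding $u'(T-\lambda_1I)(T-\lambda_2I)u\ge0$ and using (A.2) gives Temple's inequality,

$$
0\le g-\lambda_1\le\frac{\|(T-gI)u\|^2}{u'u\,(\lambda_2-g)}=O(\delta^4).
$$

For small $\delta$ we have $2\lambda_1>1$, so $\psi(\lambda_1)=F_1(c\lambda_1)$. For $\delta$ bounded away from zero, both $F_1(cg)$ and $|\psi(\lambda_1)|$ are $O(1+\delta)=O(\delta^4)$. Hence, for all positive definite $A$,

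$$
F_1\big(c\,g(A)\big)-\psi\big(\ell_2(A)\big)\le C_1\|A-I_k\|^4,
$$

uniformly for $c$ in a compact subset of $(0,\infty)$.

Put $\varepsilon=\sum_j\omega_j^2$. The matrix $W-I_k=\sum_j\omega_j(\xi_j\xi_j'-I_k)$ is a sum of independent centred terms, so $\mathbb E\|W-I_k\|^4\le C_2\varepsilon^2$. It follows that

$$
L(c)\ge H(c)-C_1C_2\varepsilon^2 .
$$

As $\varepsilon\to0$, we have $g(W)\to1$ in probability. Therefore $c_0\to\chi^2_{1;1-\alpha}$, and the slope of $H$ is bounded away from zero on a fixed neighbourhood of that point. For $C$ large enough and $\varepsilon$ small enough, this gives $L(c_0+C\varepsilon^2)\ge1-\alpha$. ∎

### A.4 The cluster-robust variance estimator

Consider either sample, with size $n$ and a fixed number $G\ge2$ of independent clusters whose shares converge to $p_g>0$. Let $Z_g$ and $v_g$ hold the instruments and errors of cluster $g$. Suppose that the clusters are homogeneous in the sense that

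$$
n^{-1}Z_g'Z_g\xrightarrow{p}p_gQ,\qquad n^{-1/2}Z_g'v_g\xrightarrow{d}\mathcal N(0,p_g\Lambda),
$$

with $Q$ and $\Lambda$ positive definite. These matrices may differ between the two samples. With OLS residuals $\hat v_g$, use

$$
\hat V=\frac1{1-\sum_gp_g^2}\,(Z'Z)^{-1}\Big(\sum_gZ_g'\hat v_g\hat v_g'Z_g\Big)(Z'Z)^{-1},
$$

where the $p_g$ may be replaced by the sample shares. For equal shares, the leading factor is the usual $G/(G-1)$.

Let $\Sigma=Q^{-1}\Lambda Q^{-1}$, $P=\operatorname{diag}(p_g)$, $s=(\sqrt{p_1},\dots,\sqrt{p_G})'$ and $M=I_G-ss'$. Let $\Xi$ have $G$ independent $\mathcal N(0,\Sigma)$ rows. Since $Z_g'\hat v_g=Z_g'v_g-Z_g'Z_g(\hat\pi-\pi)$, we have jointly

$$
\sqrt n(\hat\pi-\pi)\xrightarrow{d}\Xi's,\qquad
n\hat V\xrightarrow{d}\frac{\Xi'MPM\,\Xi}{1-\sum_gp_g^2}.
$$

The two limits are independent because $Ms=0$. The second has distribution $\mathcal W(\Sigma,\tilde\omega)$, where $\tilde\omega$ lists the eigenvalues of $MPM/(1-\sum_gp_g^2)$. These sum to one, and for equal shares $\tilde\omega=\omega^{[G-1]}$.

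Exogenous covariates are handled by including them in $Z_g$ and then taking the sub-blocks that correspond to the instruments.
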